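# A POINTWISE PROOF OF ASYMPTOTIC NORMALITY FOR GENERALIZED *L*-STATISTICS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Serfling's central limit theorems for generalized $L$-statistics of independent, identically distributed observations. The weight function is assumed bounded, and continuous almost everywhere with respect to the quantile function of the kernel. Either it vanishes near 0 and 1, or the distribution function $H$ of the kernel satisfies $\int[H(1-H)]^{1/2}<\infty$. At each quantile carrying a discrete weight, $H$ is assumed to have a positive derivative. One argument covers both cases, using variance bounds at fixed points, dominated convergence and the classical central limit theorem. It needs no uniform estimate for the empirical distribution function and no Bahadur representation.

*Key words and phrases.* Generalized $L$-statistics, trimmed $U$-statistics, $U$-quantiles, asymptotic normality.

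## 1. Introduction.

Let $X_1,X_2,\dots$ be independent, identically distributed elements of a measurable space, and let $h(x_1,\dots,x_m)$ be a real measurable kernel, not necessarily symmetric. Write $H$ for the distribution function of $h(X_1,\dots,X_m)$. For $n\ge m$, write $H_n$ for the empirical distribution function of the $n_{(m)}=n(n-1)\cdots(n-m+1)$ values $h(X_{i_1},\dots,X_{i_m})$ with distinct indices from $\{1,\dots,n\}$. Fix a function $J$ on $[0,1]$, real numbers $a_1,\dots,a_d$ and levels $p_1,\dots,p_d\in(0,1)$, and put

$$
T(G)=\int_0^1G^{-1}(t)J(t)\,dt+\sum_{j=1}^d a_jG^{-1}(p_j),\qquad G^{-1}(t)=\inf\{y:G(y)\ge t\}. \tag{1.1}
$$

The *generalized $L$-statistic* $T(H_n)$ was introduced by Serfling (1984). Examples are $U$-statistics, their trimmed and Winsorized versions, and the Hodges–Lehmann estimator. His Theorems 3.1 and 3.2 give the asymptotic normality of $n^{1/2}[T(H_n)-T(H)]$ for trimmed and untrimmed $J$, respectively. Our purpose is a simpler proof of both.

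Serfling's proof builds on the treatment of ordinary $L$-statistics in Boos (1979) and Serfling (1980, Section 8.2.4). The remainder for the integral in (1.1) is bounded by a supremum norm times an $L_1$ norm, in one order for trimmed $J$ and in the opposite order for untrimmed $J$. Each order needs its own analytic lemma. The supremum norm of $H_n-H$ is controlled by the weak convergence theorem of Silverman (1976). The quantiles in (1.1) require an extension of Ghosh's (1971) form of the Bahadur representation.

Later work supplies other versions of these tools. Helmers, Janssen and Serfling (1988) prove exponential inequalities for $H_n$, and Choudhury and Serfling (1988) give Bahadur representations for its quantiles. Fischer, Fried and Wendler (2016) carry the same scheme over to mixing sequences. The functional delta method for $L$-statistics (van der Vaart, 1998, Chapter 22; Kaji, 2019) takes a limit theorem in a function space as its input. Helmers and Ruymgaart (1988) treat unbounded scores by the Chernoff–Savage method. Borovskikh and Weber (2010) treat the special case of trimmed $U$-statistics, for arbitrary $H$, by a direct decomposition.

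Two changes make this apparatus unnecessary here. First, we apply the Cauchy–Schwarz inequality to the remainder over the sample space, at each fixed point of the line, and integrate afterwards. Only the variance of $H_n(y)$ is then needed, and one estimate serves for trimmed and untrimmed $J$. Second, we compute the limit of the joint distribution function of the integral term and the quantiles directly. The Bahadur representation becomes a consequence of the proof instead of an input.

The individual devices are old. The remainder formula is that of Boos and Serfling. Serfling's (1984) Lemma 3.4 already integrates a pointwise variance bound, though for $H_n-H$ alone. Dominated convergence is familiar from differentiability proofs for $L$-functionals, and Chhor et al. (2026) control an integrated remainder in mean in another quantile problem. Inverting the event defining a sample quantile is classical (Serfling, 1980, Section 2.3.3), and Mayer (2009) does so for a single quantile of $H_n$, using a Berry–Esséen bound. The variance estimate for a small increment of $H_n$ is the one in Ghosh's argument. Our contribution is to arrange these devices into an elementary proof of the full result.

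Section 2 gives the conditions and proves the two facts about $U$-statistics that we use. Section 3 contains the theorem and its proof. Section 4 records two by-products.

## 2. Conditions and linear terms.

Put $\xi_j=H^{-1}(p_j)$, and let $T_0(G)$ denote the integral in (1.1). We assume the following.

**(C1)** $H$ has a finite positive derivative $f_j$ at $\xi_j$, for $1\le j\le d$.

**(C2)** $J$ is Lebesgue measurable, $|J|\le M<\infty$, and $J$ is continuous at $H(y)$ for Lebesgue-almost every $y$ with $0<H(y)<1$.

**(C3)** Either (a) $J$ vanishes outside some $[\alpha,\beta]\subset(0,1)$, or (b) $\int[H(y)(1-H(y))]^{1/2}\,dy<\infty$.

By (C1), $H(\xi_j)=p_j$. By (C2), $J\circ H$ is continuous almost everywhere, hence measurable. The integral $T_0(H)$ converges absolutely. Indeed, in case (a) $H^{-1}$ is bounded on $[\alpha,\beta]$. In case (b) $H$ has a finite first absolute moment, because $\min(u,1-u)\le[u(1-u)]^{1/2}$.

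In case (a), fix a bounded interval $B=[b_1,b_2]$ with $H(b_1)<\alpha$ and $H(b_2)>\beta$. In case (b), let $B=\mathbb R$. In both cases

$$
J(H(y))=0\ \text{ for } y\notin B,\qquad \int_B[H(1-H)]^{1/2}\,dy<\infty. \tag{2.1}
$$

For a kernel $g$, write $Eg$ for $Eg(X_1,\dots,X_m)$, and let $U_n(g)$ be the average of $g(X_{i_1},\dots,X_{i_m})$ over the $n_{(m)}$ tuples of distinct indices. Set

$$
g^{(k)}(x)=E\,g(X_1,\dots,X_{k-1},x,X_{k+1},\dots,X_m),\qquad \hat g=\sum_{k=1}^m g^{(k)}.
$$

The next lemma is due to Hoeffding (1948), apart from a cruder constant. We include the proof.

**LEMMA 2.1.** *If $Eg=0$ and $Eg^2<\infty$, then*

$$
nE\,U_n(g)^2\le m^2Eg^2, \tag{2.2}
$$

$$
n^{1/2}U_n(g)=n^{-1/2}\sum_{i=1}^n\hat g(X_i)+o_p(1). \tag{2.3}
$$

**PROOF.** The quantity $EU_n(g)^2$ is the average, over all pairs of tuples, of the covariance of the two corresponding values of $g$. Each covariance is at most $Eg^2$, and it vanishes for disjoint tuples. Two specified entries, one from each tuple, agree for a fraction $1/n$ of the pairs. So at most a fraction $m^2/n$ of the pairs overlap, which gives (2.2).

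Now let $g_*=g-\sum_k g^{(k)}(x_k)$, so that $g_*^{(k)}=0$ for every $k$. For this kernel the covariance also vanishes when the tuples share exactly one index, as we see by conditioning on the shared observation. The fraction of pairs sharing two or more indices is $O(n^{-2})$. Hence $EU_n(g_*)^2=O(n^{-2})$. Since $U_n(g_*)=U_n(g)-n^{-1}\sum_i\hat g(X_i)$, this gives (2.3). □

Let $\eta_y=I[h\le y]-H(y)$. Then $U_n(\eta_y)=H_n(y)-H(y)$, and (2.2) yields

$$
nE[H_n(y)-H(y)]^2\le m^2H(y)(1-H(y)). \tag{2.4}
$$

In particular, $H_n(y)\to_pH(y)$ for each $y$. The linear terms of $T(H_n)$ have the kernels

$$
A_0=-\int_B J(H(y))\,\eta_y\,dy,\qquad A_j=-\eta_{\xi_j}/f_j\quad(1\le j\le d),\qquad A=A_0+\sum_{j=1}^da_jA_j. \tag{2.5}
$$

By Minkowski's integral inequality and (2.1), $\int_B|\eta_y|\,dy$ has a finite second moment. Thus $A_0$ is well defined and square integrable, and $EA_0=0$ by Fubini's theorem. The other $A_j$ are bounded and have mean zero.

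## 3. Asymptotic normality.

**THEOREM 3.1.** *Under* (C1)–(C3), *the variance $\sigma^2=E\hat A(X_1)^2$ is finite, and*

$$
n^{1/2}[T(H_n)-T(H)]\to_d N(0,\sigma^2). \tag{3.1}
$$

*Here $N(0,0)$ is the point mass at zero.*

**REMARKS 3.1.**

(i) Cases (a) and (b) contain Theorems 3.1 and 3.2 of Serfling (1984), respectively. For $0<s<t<1$, the set $\{y:s\le H(y)<t\}$ has length $H^{-1}(t)-H^{-1}(s)$. So the continuity requirement in (C2) is exactly his condition that $J$ be continuous a.e. $H^{-1}$, and it is automatic when $J$ is continuous. Jumps of $J$ at $\alpha$ and $\beta$ count as discontinuities, as they must (Stigler, 1973). We do not need $\sigma^2>0$, continuity of $J$ a.e. Lebesgue, or continuity of $H$ away from the $\xi_j$.

(ii) The kernel $A$ is Serfling's (2.8). For symmetric $h$ we have $\hat A(x)=mEA(x,X_2,\dots,X_m)$, which is his influence curve, so $\sigma^2$ is his variance. His formula tacitly assumes symmetry. Without it, the factor $m$ must be replaced by a sum over positions, as in $\hat A$.

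Everything we need about quantiles follows from the equivalence

$$
G^{-1}(t)\le y\iff t\le G(y),\qquad 0<t<1. \tag{3.2}
$$

We begin with the integral term.

**LEMMA 3.1.** *Under* (C2) *and* (C3), $\;T_0(H_n)-T_0(H)=U_n(A_0)+o_p(n^{-1/2})$.

**PROOF.** By (3.2),

$$
H_n^{-1}(t)-H^{-1}(t)=\int\{I[t\le H(y)]-I[t\le H_n(y)]\}\,dy.
$$

Multiply by $J(t)$ and integrate over $t$. For each $t$ the integrand has one sign, and $\int|J|\,|H_n^{-1}-H^{-1}|\,dt<\infty$. So Fubini's theorem applies and gives

$$
T_0(H_n)-T_0(H)=-\int\!\!\int_{H(y)}^{H_n(y)}J(t)\,dt\,dy=U_n(A_0)-\int r_n(y)[H_n(y)-H(y)]\,dy, \tag{3.3}
$$

where

$$
r_n(y)=\int_0^1\big\{J\big(H(y)+s[H_n(y)-H(y)]\big)-J(H(y))\big\}\,ds.
$$

With probability tending to one, $r_n$ vanishes outside $B$. In case (b) there is nothing to prove. In case (a) it holds, by monotonicity, as soon as $H_n(b_1)<\alpha$ and $H_n(b_2)>\beta$, and this event has probability tending to one by (2.4).

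It remains to treat the integral over $B$. The Cauchy–Schwarz inequality at each $y$, together with (2.4), gives

$$
n^{1/2}E\int_B|r_n(y)|\,|H_n(y)-H(y)|\,dy\;\le\; m\int_B[Er_n(y)^2]^{1/2}\,[H(y)(1-H(y))]^{1/2}\,dy. \tag{3.4}
$$

We have $|r_n|\le2M$. If $J$ is continuous at $H(y)$, then $H_n(y)\to_pH(y)$ implies $r_n(y)\to_p0$, and so $Er_n(y)^2\to0$. By (C2), the integrand on the right of (3.4) therefore tends to zero almost everywhere. It is dominated by $2M[H(1-H)]^{1/2}$, which is integrable over $B$ by (2.1). Thus (3.4) tends to zero, and Markov's inequality completes the proof. □

**PROOF OF THEOREM 3.1.** Define random vectors $V_n$ and $Z_n$, with coordinates indexed by $0,\dots,d$, by

$$
V_{n0}=n^{1/2}[T_0(H_n)-T_0(H)],\qquad V_{nj}=n^{1/2}[H_n^{-1}(p_j)-\xi_j]\quad(j\ge1),
$$

$$
Z_{nj}=n^{1/2}U_n(A_j)\quad(j\ge0).
$$

By (2.3) and the multivariate central limit theorem, $Z_n\to_dZ$, where $Z$ is centered normal with covariances $E\hat A_j(X_1)\hat A_k(X_1)$. We show that $V_n\to_dZ$ as well.

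Fix $t=(t_0,\dots,t_d)$. Put $\varepsilon_{n0}=V_{n0}-Z_{n0}$, which tends to zero in probability by Lemma 3.1. For $j\ge1$, put

$$
y_{nj}=\xi_j+t_jn^{-1/2},\qquad \varepsilon_{nj}=t_j-n^{1/2}[H_n(y_{nj})-H_n(\xi_j)]/f_j.
$$

By (C1), $E\varepsilon_{nj}\to0$. By (2.2), applied to $\eta_{y_{nj}}-\eta_{\xi_j}$,

$$
\operatorname{Var}\varepsilon_{nj}\le m^2f_j^{-2}\,|H(y_{nj})-H(\xi_j)|\to0.
$$

So $\varepsilon_{nj}\to_p0$ too. Since $Z_{nj}=n^{1/2}[p_j-H_n(\xi_j)]/f_j$, the equivalence (3.2) gives

$$
V_{nj}\le t_j\iff p_j\le H_n(y_{nj})\iff Z_{nj}+\varepsilon_{nj}\le t_j. \tag{3.5}
$$

The two outer statements are also equivalent for $j=0$, by definition. Read inequalities between vectors coordinatewise. If $t$ is a continuity point of the distribution function of $Z$, then Slutsky's theorem yields

$$
P\{V_n\le t\}=P\{Z_n+\varepsilon_n\le t\}\to P\{Z\le t\}. \tag{3.6}
$$

Hence $V_n\to_dZ$. The left side of (3.1) is $V_{n0}+\sum_{j\ge1}a_jV_{nj}$. It therefore converges in distribution to $Z_0+\sum_{j\ge1}a_jZ_j$, which is centered normal with variance $E\hat A(X_1)^2<\infty$. □

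## 4. Complements.

The linear expansion through which Serfling reaches (3.1) can be recovered from the last step.

**COROLLARY 4.1.** *Under* (C1)–(C3), $V_n-Z_n\to_p0$. *In particular,*

$$
T(H_n)-T(H)=n^{-1}\sum_{i=1}^n\hat A(X_i)+o_p(n^{-1/2}).
$$

**PROOF.** Adjoin the event $\{Z_n\le s\}$ to the first two probabilities in (3.6). The same argument shows that $(V_n,Z_n)\to_d(Z,Z)$, and so $V_n-Z_n\to_p0$. Now apply (2.3) to $A$. □

The coordinates $j\ge1$ of this statement are the Bahadur–Ghosh representations of the quantiles $H_n^{-1}(p_j)$.

Serfling (1984, Remark 3.2(ii)) also discusses, without completing the proof, the statistic $T(\tilde H_n)$. Here $\tilde H_n$ is the empirical distribution function of all $n^m$ kernel values, with repeated indices allowed.

**COROLLARY 4.2.** *Assume* (C1)–(C3). *In case* (b), *assume also that $E|h(X_{i_1},\dots,X_{i_m})|<\infty$ for all $i_1,\dots,i_m\in\{1,\dots,m\}$. Then* (3.1) *holds with $\tilde H_n$ in place of $H_n$.*

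**PROOF.** We may suppose $m\ge2$. Write $\tilde H_n-H_n=\theta_n(G_n-H_n)$, where $\theta_n=1-n_{(m)}/n^m=O(n^{-1})$ and $G_n$ is the empirical distribution function of the values having a repeated index. Replace $H_n$ by $\tilde H_n$ in $V_n$, leaving $Z_n$ unchanged.

For $j\ge1$, (3.5) persists with $\tilde H_n(y_{nj})$ in place of $H_n(y_{nj})$, both there and in the definition of $\varepsilon_{nj}$. This alters $\varepsilon_{nj}$ by $O(n^{-1/2})$.

For $j=0$, apply the first equality in (3.3) to the pair $\tilde H_n,H_n$, and restrict to $B$ as in Lemma 3.1. With probability tending to one,

$$
|T_0(\tilde H_n)-T_0(H_n)|\le M\theta_n\int_B|G_n-H_n|\,dy.
$$

In case (a) the integral is at most $b_2-b_1$. In case (b) it is at most $\int|y|\,dG_n+\int|y|\,dH_n$, whose expectation is bounded in $n$. Thus $\varepsilon_{n0}$ changes by $O_p(n^{-1/2})$, and (3.6) applies as before. □
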